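\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{nota}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\title{Balanced execution of portfolios in dark pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A risk averse investor liquidates $n$ assets at an exchange with linear price impact and in a dark pool with Poisson executions. We fix the execution intensity of each asset and ask who gains if the pool offers balanced execution, that is, if it crosses all assets at the same times. A conservation law shows that no scheme of simultaneous crossings improves on another for all portfolios and all horizons. For diagonal price impact, equal intensities and nondegenerate risk, we compare balanced execution with every other scheme by two opposite majorization inequalities, with the following results. Unless the value functions coincide, there are winners and losers at every finite horizon. Balanced execution minimizes the average cost under a limit on the risk of the portfolio, but in the long-horizon limit it maximizes the average cost under a limit on its size. Relative to independent executions, it multiplies the cost of a portfolio by at most $n$ and divides it by at most $(1+o(1))\kappa/\log\kappa$ as $\kappa\to\infty$, where $\kappa$ is the condition number of risk relative to impact. The first bound is sharp, and the second is asymptotically sharp if $n$ is unrestricted. For correlated assets and long horizons, balancing independent executions raises the net market share of a sufficiently illiquid pool and lowers that of a sufficiently liquid one. Finally, if cross price impact is allowed, balanced execution can be strictly worse for every nonzero portfolio at a given horizon.
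\end{abstract}

\section{Introduction}

An order in a dark pool avoids the price impact of the exchange, but it has to wait for a counterparty. For a portfolio, waiting creates a second problem: one leg of a hedge may be executed long before the other. Kratz and Sch\"oneborn~\cite{KS15} solved the liquidation problem for a pool that executes the assets at independent Poisson times. They found that a risk averse investor submits only part of a hedged portfolio, and they remarked that this gives pools a reason to offer balanced executions. They did not model such an offer.

In this paper we ask whom it would benefit. We let the pool cross arbitrary baskets of assets simultaneously. Independent execution, where every basket is a single asset, and balanced execution, where the only basket contains all assets, are the two extremes. We hold the execution intensity of each asset fixed, so that only the dependence between the executions changes. In particular, balanced execution is not penalized for the difficulty of finding all counterparties at once.

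One might expect that the investor can then only gain, since the first balanced execution ends her task. However, independent executions give her $n$ times as many occasions to trade, and an execution in one asset can hedge the others. We show that these two effects offset each other in a precise sense. The value function is a quadratic form, and its matrix obeys a conservation law in which the pool appears only through the sum of the intensities (Theorem~\ref{ThmCons}).

Our main results describe how the costs are redistributed. They assume diagonal price impact, equal intensities and a positive definite risk term. The value matrix of a general scheme is not known in closed form, and it need not commute with that of balanced execution. We prove a matrix inequality which says that every scheme shifts dark liquidity from cheap to expensive portfolios. It lets us compare all eigenvalues of the two matrices at every horizon (Theorem~\ref{ThmMaj}). Balanced execution turns out to be extremal in two opposite ways (Theorem~\ref{ThmAvg}). On average it is the best scheme for portfolios of limited risk and, in the long-horizon limit, the worst scheme for portfolios of limited size. We also determine the largest possible loss of a single investor and, asymptotically, her largest possible gain (Theorem~\ref{ThmRatio}). Measured by net executed volume over long horizons, the incentive noted in~\cite{KS15} is present in illiquid pools and reversed in liquid ones (Proposition~\ref{PropShare}).

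Three lines of research are close to ours. The first is optimal liquidation with linear price impact~\cite{AC01} and a dark pool. The multi-asset problem was introduced in~\cite{KS14,KS15}. Fu, Ruf, Shi and Xu~\cite{FRSX26} recently added random coefficients and adverse selection, and proved uniqueness for the singular matrix equation. Both continuous-time models exclude simultaneous executions. Their a priori bounds on the value matrix use only extreme eigenvalues of the coefficients; we compare them with ours in Remark~\ref{RemBounds}.

The second line is the design of multi-asset markets. Budish et al.~\cite{BCKLM23} propose a market for portfolio orders. Wittwer~\cite{W21} and Rostek and Yoon~\cite{RY21} compare joint and independent clearing of double auctions, and the latter show that independent clearing can be the more efficient. There the effect works through equilibrium price impact. Here price impact and intensities are exogenous, and the effect comes from the timing of executions alone.

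The third line is control with random actuation. Arya, Chiu and Ranade~\cite{ACR21} study stabilizability when the direction of the control is random. In their analysis the control divides a fixed total effect among the eigendirections, and the same trace identity underlies our conservation law. Majorization is also a classical source of eigenvalue bounds for ordinary Riccati equations; see, e.g., \cite{K94}. We know of no earlier comparison of liquidation costs across dependence structures of the executions.

Section~\ref{SecModel} sets up the model and Section~\ref{SecMain} states the main results. Section~\ref{SecProp} treats worst cases, the market share of the pool and cross price impact. The proofs follow in Sections~\ref{SecProofs} and~\ref{SecProofs2}.

\section{Model description}\label{SecModel}

An investor must liquidate a portfolio $x\in\R^n$ during $[0,T]$. The exchange is as in~\cite{KS15}. It is described by a symmetric positive definite price impact matrix $\Lambda$ and the covariance matrix $\Sigma$ of the prices. The risk aversion of the investor is $\alpha\ge0$. Inequalities between symmetric matrices refer to their quadratic forms.

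\subsection{Order execution in the dark pool}

\begin{definition}
A \emph{crossing scheme} is a family $\mu=(\mu_S)$ of nonnegative numbers indexed by the nonempty sets $S\subseteq\{1,\dots,n\}$. The sets with $\mu_S>0$ are its \emph{baskets}. The \emph{execution intensity} of asset $i$ is $\theta_i:=\sum_{S\ni i}\mu_S$. The scheme is \emph{independent} if all baskets are singletons, and \emph{balanced} if $\{1,\dots,n\}$ is the only basket.
\end{definition}

We work on a filtered probability space with independent Poisson processes $N_S$ of intensities $\mu_S$. For each basket the investor maintains an order $\eta_S(t)\in\R^S$, where $\R^S\subseteq\R^n$ is spanned by the unit vectors $e_i$, $i\in S$. The order is executed in full, and without price impact, when $N_S$ jumps. Thus asset $i$ can be traded at the jumps of $\sum_{S\ni i}N_S$, a Poisson process of intensity $\theta_i$. This is the common shock construction of~\cite{MO67}. The independent scheme is the model of~\cite{KS15}.

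\subsection{Trading strategies and cost functional}

If the investor sells at rate $\xi$ at the exchange, her position is
\[
X(t)=x-\int_0^t\xi(s)\,ds-\sum_S\int_0^t\eta_S(s)\,dN_S(s).
\]
A strategy is \emph{admissible} if $\xi$ is progressively measurable, the $\eta_S$ are predictable, all are square integrable for $dt\otimes d\mathbb{P}$, and $X(T)=0$. With the cost functional of~\cite{KS15}, the value function is
\[
v(T,x):=\inf\E\int_0^T\big(\xi^\top\Lambda\xi+\alpha X^\top\Sigma X\big)\,dt,
\]
where the infimum is taken over admissible strategies.

\subsection{The value matrix}

For a matrix $Y>0$, let $Y_S$ be its principal submatrix on $S$. We pad $Y_S^{-1}$ with zeros to an $n\times n$ matrix and put
\[
K(Y):=\sum_S\mu_SY_S^{-1}.
\]
The argument $\tau$ of the value matrix is always the \emph{remaining} time.

\begin{prop}\label{PropValue}
The equation
\begin{equation}\label{ODE}
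C'=\alpha\Sigma-C\Lambda^{-1}C-CK(C)C
\end{equation}
has exactly one positive definite solution $C=C^\mu$ on $(0,\infty)$ with $C(\tau)^{-1}\to0$ as $\tau\to0$. This solution is real analytic and nonincreasing, and $\tau C(\tau)\to\Lambda$ as $\tau\to0$. We have $v(T,x)=x^\top C(T)x$, and the optimal strategy, unique up to null sets, is
\begin{equation}\label{Feedback}
\xi^*(t)=\Lambda^{-1}C(T-t)X(t),\qquad \eta_S^*(t)=C(T-t)_S^{-1}\,C(T-t)X(t-).
\end{equation}
If $\alpha\Sigma>0$, then $C(\infty):=\lim_{\tau\to\infty}C(\tau)$ is a positive definite equilibrium of~\eqref{ODE}.
\end{prop}

For the independent scheme, the value function and the strategy are due to~\cite{KS15}, and the uniqueness of $C$ is due to~\cite{FRSX26}. Section~\ref{SecValueProof} contains a short proof for general schemes.

\section{Main results}\label{SecMain}

\subsection{A conservation law}

Our first result needs no further assumption on the market.

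\begin{theorem}\label{ThmCons}
For every crossing scheme and every $\tau>0$,
\begin{equation}\label{Cons}
\alpha\tr(\Sigma C^{-1})-\tr(\Lambda^{-1}C)-(\log\det C)'=\theta_1+\dots+\theta_n .
\end{equation}
Let $\mu$ and $\nu$ be schemes with the same value of $\theta_1+\dots+\theta_n$.
\begin{enumerate}
\item[(i)] If $C^\mu\le C^\nu$ on some interval $(0,T]$, then $C^\mu=C^\nu$ on $(0,\infty)$.
\item[(ii)] If $\alpha\Sigma>0$ and $C^\mu(\infty)\le C^\nu(\infty)$, then $C^\mu(\infty)=C^\nu(\infty)$.
\end{enumerate}
\end{theorem}

\subsection{Comparison with balanced execution}

A balanced scheme gives all assets the same intensity, so we compare it with the schemes that do the same.

\begin{assumption}\label{Ass}
The matrix $\Lambda$ is diagonal, $\alpha\Sigma>0$, and $\theta_1=\dots=\theta_n=\theta>0$.
\end{assumption}

\begin{nota}
\begin{enumerate}
\item[(i)] The matrix $A:=\alpha\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$ has eigenvalues $a_1\ge\dots\ge a_n$ and condition number $\kappa:=a_1/a_n$.
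\item[(ii)] For $a\ge0$ and $\tau\in(0,\infty]$ we put
\[
\omega(a):=\sqrt{a+\theta^2/4},\qquad \phi_\tau(a):=\omega(a)\coth\big(\omega(a)\tau\big)-\frac\theta2,\qquad \psi(\tau):=\phi_\tau(0)=\frac{\theta}{e^{\theta\tau}-1}.
\]
\item[(iii)] $B$ is the value matrix of the balanced scheme of intensity $\theta$. For this scheme the last term of~\eqref{ODE} is $\theta C$, so $B(\tau)=\Lambda^{1/2}\phi_\tau(A)\Lambda^{1/2}$.
\item[(iv)] The eigenvalues of $\Lambda^{-1}C$ are $c_1\ge\dots\ge c_n$. Those of $\Lambda^{-1}B$ are $b_1\ge\dots\ge b_n$, that is, $b_j(\tau)=\phi_\tau(a_j)$.
\end{enumerate}
\end{nota}

We say that $\mu$ \emph{splits correlated assets} if $\Sigma_{ij}\ne0$ for some basket $S$ and some $i\in S$, $j\notin S$. The independent scheme does so unless $\Sigma$ is diagonal.

\begin{theorem}\label{ThmMaj}
Let Assumption~\ref{Ass} hold, let $T\in(0,\infty)$ and put $g_j(T):=\sinh^2(\omega(a_j)T)/\omega(a_j)^2$. Then, for $k=1,\dots,n$,
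\begin{align}
\prod_{j=k}^nc_j(T)&\ge\prod_{j=k}^nb_j(T),\label{Prod}\\
\sum_{j=1}^kg_j(T)c_j(T)&\le\sum_{j=1}^kg_j(T)b_j(T).\label{Sum}
\end{align}
If $\mu$ splits correlated assets, then \eqref{Prod} is strict for $k=1$, \eqref{Sum} is strict for $k=n$, and $C(T)-B(T)$ has both a positive and a negative eigenvalue. Otherwise $C=B$.
\end{theorem}

So whenever balancing changes the costs at all, it creates winners and losers at each finite horizon.

\begin{remark}\label{RemBounds}
The extreme cases of \eqref{Prod} and \eqref{Sum} read
\begin{equation}\label{Extreme}
\phi_T(a_n)\Lambda\le C(T)\le\phi_T(a_1)\Lambda,
\end{equation}
and both constants are attained if $\Sigma$ is diagonal. The bounds of~\cite{KS15} have $n\theta$ in place of $\theta$ on the left and $0$ in place of $\theta$ on the right. For $\Lambda=I$, the bounds of~\cite[Theorem 3.7]{FRSX26} are $\psi(T)$ and $1/T+a_1T/3$. Those bounds are weaker than~\eqref{Extreme}, but they were obtained without Assumption~\ref{Ass}.
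\end{remark}

\subsection{Average costs}

If $x$ is uniformly distributed on an ellipsoid $\{x^\top Mx\le1\}$, its average cost is $\tr(M^{-1}C(T))/(n+2)$. The model offers two natural choices. We call $x^\top\Sigma x$ the \emph{risk} of a portfolio and $x^\top\Lambda x$ its \emph{size}.

\begin{theorem}\label{ThmAvg}
Let Assumption~\ref{Ass} hold, let $\mu$ split correlated assets, and let $T\in(0,\infty)$.
\begin{enumerate}
\item[(i)] We have $\tr(\Sigma^{-1}C(T))>\tr(\Sigma^{-1}B(T))$.
\item[(ii)] Put $\Omega:=\omega(A)$ and $\gamma:=\frac{\theta}{8n}\tr\big(\theta\Omega^{-1}-K(\Omega)\big)$. Then $0<\gamma\le\theta/4$ and
\[
\frac1n\tr\big(\Lambda^{-1}(C(T)-B(\infty))\big)\le
\begin{cases}
\psi(T)&\text{for all }T,\\
3\theta e^{-\theta T}-\gamma&\text{if }\theta T\ge\log2.
\end{cases}
\]
In particular, $\tr(\Lambda^{-1}C(T))\le2\tr(\Lambda^{-1}B(T))$ for all $T$, and
\begin{equation}\label{SizeAvg}
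\tr(\Lambda^{-1}C(T))<\tr(\Lambda^{-1}B(T))\qquad\text{if }\theta T>\log(3\theta/\gamma).
\end{equation}
\end{enumerate}
\end{theorem}

Among all schemes with the given intensities, balanced execution is therefore the best under a risk limit and, in the long-horizon limit, the worst under a size limit. We do not know whether the restriction on $T$ in~\eqref{SizeAvg} can be dropped.

\subsection{Largest gains and losses}

Let $m:=\theta^{-1}\sum_S\mu_S\in[1,n]$. The scheme $\mu$ crosses $m$ times as often as the balanced one. For the independent scheme, $m=n$.

\begin{theorem}\label{ThmRatio}
Under Assumption~\ref{Ass} we have, for all $T>0$,
\[
\frac1m\,B(T)\le C(T)\le\Big(\frac{\kappa}{\log(1+\kappa)}+\sqrt\kappa\Big)B(T),\qquad C(\infty)\le\sqrt\kappa\,B(\infty).
\]
These bounds are sharp in the following sense.
\begin{enumerate}
\item[(i)] For each scheme, the infimum of $x^\top C(T)x/x^\top B(T)x$ over $x\neq0$, $T$ and $A>0$ is $1/m$.
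\item[(ii)] For the independent scheme, the supremum of this ratio over $n$, $x\neq0$, $T$ and all $A$ with condition number $\kappa$ is $(1+o(1))\kappa/\log\kappa$ as $\kappa\to\infty$. For $T=\infty$ the supremum is exactly $\sqrt\kappa$.
\end{enumerate}
\end{theorem}

For large $\kappa$, the largest relative gains from balancing thus occur at intermediate horizons. The ratio tends to $1$ as $T\to0$, and its limit as $T\to\infty$ is at most $\sqrt\kappa$.

\section{Properties of balanced execution}\label{SecProp}

\subsection{Worst cases and diversification}

Following~\cite{KS15}, we call a portfolio of two assets \emph{well diversified} if $\Sigma_{12}x_1x_2<0$, and \emph{poorly diversified} if $\Sigma_{12}x_1x_2>0$.

\begin{prop}\label{PropWorst}
Let Assumption~\ref{Ass} hold and let $T\in(0,\infty)$.
\begin{enumerate}
\item[(i)] Among all schemes with intensities $\theta$, the balanced one minimizes $\max\{v(T,x):x^\top\Sigma x\le1\}$ and maximizes $\max\{v(T,x):x^\top\Lambda x\le1\}$.
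\item[(ii)] Let $n=2$ and let $\mu$ split correlated assets. The portfolios with the smallest ratio of risk to size are well diversified, and balancing makes them strictly cheaper. Those with the largest ratio are poorly diversified, and balancing makes them strictly more expensive.
\end{enumerate}
\end{prop}

As an example, take $\Lambda=I$, unit variances, correlation $0.9$, $\alpha=\theta=4$ and $T=\infty$. For the independent scheme, \eqref{ODE} reduces to $a_j=c_j^2(1+2\theta/(c_1+c_2))$. This gives $(c_1,c_2)\approx(1.011,0.232)$, whereas $(b_1,b_2)\approx(1.406,0.098)$. Balancing lowers the cost of the portfolio $(1,-1)$ by $58\%$. It raises the cost of $(1,1)$ by $39\%$ and that of $(1,0)$ by $21\%$.

\subsection{Market share of the dark pool}

Let the investor start with $x=e_i$ and trade optimally. Consider the expected net number of shares of asset $i$ that she sells in the pool. The \emph{net market share} $q(T)$ is the average of this number over $i$. Round trips within the pool do not count towards it.

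\begin{prop}\label{PropShare}
Let Assumption~\ref{Ass} hold and let $\Sigma$ be non-diagonal. As $T\to\infty$, the net market shares of the balanced and the independent scheme converge to limits $q_{\rm bal}$ and $q_{\rm ind}$, and
\[
q_{\rm bal}>q_{\rm ind}\quad\text{if }\theta^2\le2(\sqrt2-1)\,a_n,\qquad\quad
q_{\rm bal}<q_{\rm ind}\quad\text{if }\theta^2\ge\frac{8}{\sqrt3}\,a_1.
\]
\end{prop}

\subsection{Cross price impact}

Theorem~\ref{ThmCons} allows cross price impact, but it does not compare schemes at a single finite horizon. At a single horizon, one scheme can indeed dominate another.

\begin{prop}\label{PropCross}
For every $T\in(0,\infty)$ there is a two-asset market with non-diagonal $\Lambda$, $\alpha\Sigma>0$ and $\theta_1=\theta_2=\theta>0$ in which the independent scheme satisfies $C(T)<B(T)$.
\end{prop}

In this market, balanced execution harms every investor with horizon $T$. We do not know whether the opposite dominance can occur.

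\section{Proofs of the main results}\label{SecProofs}

Let $P_S$ be the orthogonal projection onto $\R^S$, and let $|\mu|:=\sum_S\mu_S$. For $Y>0$ we have $Y_S^{-1}YY_S^{-1}=Y_S^{-1}$. Hence $Y^{1/2}Y_S^{-1}Y^{1/2}$ is an orthogonal projection of rank $|S|$, and
\begin{equation}\label{Proj}
0\le Y_S^{-1}\le Y^{-1},\qquad \tr\big(YK(Y)\big)=\sum_S\mu_S|S|=\sum_i\theta_i .
\end{equation}
For $\eta\in\R^S$ and $\eta^*=Y_S^{-1}Yx$, completing the square gives
\begin{equation}\label{Square}
(x-\eta)^\top Y(x-\eta)=x^\top(Y-YY_S^{-1}Y)x+(\eta-\eta^*)^\top Y(\eta-\eta^*).
\end{equation}

\subsection{Proof of Proposition~\ref{PropValue}}\label{SecValueProof}

The map $\mathcal K(G):=K(G^{-1})$ is analytic and homogeneous of degree one on the positive definite matrices, and $0\le\mathcal K(G)\le|\mu|G$ by~\eqref{Proj}. For $G=C^{-1}$, Equation~\eqref{ODE} becomes
\[
G'=\Lambda^{-1}+\mathcal K(G)-\alpha G\Sigma G .
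\]
If $G(0+)=0$, then $G'(0+)=\Lambda^{-1}$. The solutions with $G(0+)=0$ therefore correspond, through $G(\tau)=\tau H(\tau)$, to the continuous solutions of
\[
H(\tau)=\Lambda^{-1}+\frac1\tau\int_0^\tau\big(s\,\mathcal K(H(s))-\alpha s^2H(s)\Sigma H(s)\big)\,ds,\qquad H(0)=\Lambda^{-1}.
\]
On a short interval, the right-hand side is a contraction on the continuous functions with values in a small closed ball around $\Lambda^{-1}$. This gives local existence, uniqueness and $\tau C(\tau)\to\Lambda$. The inequalities $G'\le\Lambda^{-1}+|\mu|G$ and $C'\le\alpha\Sigma$ prevent $G$ and $C$ from blowing up at a positive time. So the solution is global, and it is analytic because the equation is.

For a square integrable strategy and $t<T$, It\^o's formula together with \eqref{ODE} and~\eqref{Square} yields
\begin{multline}\label{Ito}
\E\int_0^t\big(\xi^\top\Lambda\xi+\alpha X^\top\Sigma X\big)ds+\E\big[X(t)^\top C(T-t)X(t)\big]\\
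=x^\top C(T)x+\E\int_0^t\Big((\xi-\xi^*)^\top\Lambda(\xi-\xi^*)+\sum_S\mu_S(\eta_S-\eta_S^*)^\top C(T-s)(\eta_S-\eta_S^*)\Big)ds .
\end{multline}
Here \eqref{Feedback} is evaluated along $X$. The compensated jump integrals are martingales because their integrands lie in $L^1(ds\otimes d\mathbb{P})$.

If the strategy is admissible, then $X(t)=\E[\int_t^T(\xi+\sum_S\mu_S\eta_S)\,ds\mid\mathcal F_t]$. By the Cauchy--Schwarz inequality, $\E|X(t)|^2=o(T-t)$, so the second term on the left of~\eqref{Ito} vanishes as $t\to T$. The cost is thus at least $x^\top C(T)x$, with equality exactly if \eqref{Feedback} holds almost everywhere.

The feedback~\eqref{Feedback} defines a linear equation for $X$ with bounded coefficients on each $[0,t]$, $t<T$. For its solution, \eqref{Ito} shows that $\xi^*$ is square integrable on $[0,T]$ and that $\E|X(t)|^2=O(T-t)$. The matrices $C_S^{-1}C$ are bounded on $(0,T]$ because $\tau C\to\Lambda$. So the $\eta_S^*$ are square integrable and $X(T)=0$. Hence the feedback is admissible and optimal.

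An investor can finish early, so $C$ is nonincreasing. This gives $\alpha\Sigma\le C\Lambda^{-1}C+|\mu|C$. If $\alpha\Sigma>0$, the limit $C(\infty)$ is therefore nonsingular, and as the limit of a trajectory it is an equilibrium.\qed

\subsection{Proof of Theorem~\ref{ThmCons}}

Multiply~\eqref{ODE} by $C^{-1}$, take the trace and use~\eqref{Proj}. This proves~\eqref{Cons}. The function $\Phi(Y):=\alpha\tr(\Sigma Y^{-1})-\tr(\Lambda^{-1}Y)$ satisfies $\Phi(Y)>\Phi(Z)$ whenever $0<Y\le Z$ and $Y\ne Z$.

In case (i), the function $f:=\log\det C^\nu-\log\det C^\mu$ is nonnegative on $(0,T]$, and $f(0+)=0$. By~\eqref{Cons}, $f'=\Phi(C^\nu)-\Phi(C^\mu)\le0$. Hence $f=f'=0$ and $C^\mu=C^\nu$ on $(0,T]$. Analyticity extends this to $(0,\infty)$. In case (ii), \eqref{Cons} applied to the two equilibria gives $\Phi(C^\mu(\infty))=\Phi(C^\nu(\infty))$, so they coincide.\qed

\subsection{Proof of Theorem~\ref{ThmMaj}}

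Under Assumption~\ref{Ass}, the change of units $x\mapsto\Lambda^{1/2}x$ preserves each space $\R^S$. In all proofs that use this assumption, we may therefore take $\Lambda=I$ and $\alpha\Sigma=A$. Then
\begin{equation}\label{Normal}
C'=A-C^2-CK(C)C,\qquad B'=A-B^2-\theta B,\qquad \sum_S\mu_SP_S=\theta I .
\end{equation}
With $\omega=\omega(a)$ we have
\[
\phi_\tau(a)=\frac{a}{\omega+\theta/2}+\frac{2\omega}{e^{2\omega\tau}-1},\qquad \partial_\tau\phi_\tau(a)=-\frac{\omega^2}{\sinh^2(\omega\tau)} .
\]
From these formulas and the definition, $\phi_\tau(a)$ and $\partial_\tau\phi_\tau(a)$ increase in $a$, while $\phi_\tau(a)/a$ decreases in $a$. Moreover,
\begin{equation}\label{Phi}
\max\{\phi_\infty(a),\psi(\tau)\}\le\phi_\tau(a)\le\phi_\infty(a)+\psi(\tau),\qquad \lim_{\tau\to0}\big(\phi_\tau(a)-\psi(\tau)\big)=0 .
\end{equation}

The key step is the following matrix inequality. The number $r_j$ in it is the execution intensity that the scheme effectively provides to the $j$th eigenportfolio.

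\begin{lem}\label{LemRates}
Let $Y>0$ have eigenvalues $y_1\ge\dots\ge y_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. Put $r_j:=y_j\,u_j^\top K(Y)u_j$. Then $r_1+\dots+r_k\ge k\theta$ for all $k$, with equality for $k=n$.
\end{lem}

\begin{proof}
The case $k=n$ is~\eqref{Proj}. Let $U:=\sum_{j\le k}u_ju_j^\top$, fix a basket $S$, and define the nonnegative definite $S\times S$ matrices
\[
E:=(UY)_S,\quad F:=((I-U)Y)_S,\quad E_0:=y_kU_S,\quad F_0:=y_k(I-U)_S .
\]
Then $E\ge E_0$, $F\le F_0$, $E+F=Y_S$ and $E_0+F_0=y_kI$. Inversion reverses the order, so
\begin{align*}
\tr\big(E(E+F)^{-1}\big)&\ge\tr\big(E(E+F_0)^{-1}\big)=|S|-\tr\big(F_0(E+F_0)^{-1}\big)\\
&\ge|S|-\tr\big(F_0(E_0+F_0)^{-1}\big)=\tr(UP_S).
\end{align*}
Multiply by $\mu_S$ and sum. The left-hand side becomes $\tr(UYK(Y))=r_1+\dots+r_k$, and the right-hand side becomes $k\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMaj}]
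By Rellich's theorem~\cite[Chapter II, \S6]{Kato}, a real analytic family of symmetric matrices has analytic eigenvalues and analytic orthonormal eigenvectors. Hence the ordered eigenvalues $c_j$ are continuous and piecewise analytic on $(0,\infty)$. Outside a discrete set, $c_j'=u_j^\top C'u_j$ for orthonormal eigenvectors $u_j$ of $C$. Put $s_j:=u_j^\top Au_j$, and let $r_j$ be as in Lemma~\ref{LemRates} for $Y=C$. Then
\begin{equation}\label{Eig}
c_j'=s_j-c_j^2-r_jc_j,\qquad b_j'=a_j-b_j^2-\theta b_j .
\end{equation}
Ky Fan's maximum principle~\cite{Bhatia} states that $s_1+\dots+s_k\le a_1+\dots+a_k$, with equality for $k=n$. So both sequences $(s_j-a_j)_j$ and $(\theta-r_j)_j$ have nonpositive partial sums and total zero. Summation by parts gives:
\begin{itemize}
\item[($*$)] The scalar product of either sequence with a nondecreasing sequence is nonnegative. Its scalar product with a nonincreasing sequence is nonpositive.
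\end{itemize}

\emph{Proof of~\eqref{Prod}.} Let $\delta_j:=\log(c_j/b_j)$ and $L_j:=\int_0^1c_j^{\,t}b_j^{1-t}\,dt$, so that $c_j-b_j=L_j\delta_j$. Both $L_j$ and $a_j/b_j$ are positive and nonincreasing in $j$. For $\tau\le T$, the weights
\[
w_j(\tau):=\exp\Big(-\int_\tau^T\Big(L_j+\frac{a_j}{b_j}\Big)\,ds\Big)\in(0,1]
\]
are thus nondecreasing in $j$. From~\eqref{Eig} we obtain
\[
(w_j\delta_j)'=w_j(\theta-r_j)+\frac{w_j}{c_j}(s_j-a_j)+w_j\frac{a_j}{b_j}\big(e^{-\delta_j}-1+\delta_j\big).
\]
The sequences $w_j1_{\{j\ge k\}}$ and $w_j1_{\{j\ge k\}}/c_j$ are nondecreasing. Also $\delta_j(0+)=0$, because $\tau C$ and $\tau B$ tend to $I$. Summing over $j\ge k$ and using ($*$), we find
\begin{equation}\label{ProdRem}
\sum_{j\ge k}\delta_j(T)\ge\int_0^T\sum_{j\ge k}w_j\frac{a_j}{b_j}\big(e^{-\delta_j}-1+\delta_j\big)\,d\tau\ge0 .
\end{equation}

\emph{Proof of~\eqref{Sum}.} The functions $g_j$ are nonincreasing in $j$ and satisfy $g_j'=(2b_j+\theta)g_j$. By~\eqref{Eig},
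\[
\big(g_j(c_j-b_j)\big)'=g_j(s_j-a_j)+g_jc_j(\theta-r_j)-g_j(c_j-b_j)^2 .
\]
The sequences $g_j1_{\{j\le k\}}$ and $g_jc_j1_{\{j\le k\}}$ are nonincreasing, and $g_j(c_j-b_j)=O(\tau)$ as $\tau\to0$. So ($*$) gives
\begin{equation}\label{SumRem}
\sum_{j\le k}g_j(T)\big(c_j(T)-b_j(T)\big)\le-\int_0^T\sum_{j\le k}g_j(c_j-b_j)^2\,d\tau\le0 .
\end{equation}

\emph{Equality.} Suppose that equality holds in~\eqref{Prod} for $k=1$ or in~\eqref{Sum} for $k=n$. By \eqref{ProdRem} or~\eqref{SumRem}, $c_j=b_j$ on $(0,T]$ for all $j$. Taking traces in~\eqref{Normal} then gives $\tr(CK(C)C)=\theta\tr C$. On the other hand,
\[
\tr\big(CK(C)C\big)=\theta\tr C+\sum_S\mu_S\tr\big((I-P_S)CC_S^{-1}C(I-P_S)\big).
\]
Each summand is nonnegative, and the one for a basket $S$ vanishes only if $P_SC(I-P_S)=0$. So on $(0,T]$ the projection of every basket commutes with $C$, and $CK(C)C=\theta C$. These projections then commute with $A=C'+C^2+\theta C$, which means that $\mu$ does not split correlated assets.

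If $\mu$ does split correlated assets, the two inequalities are therefore strict. The first excludes $C(T)\le B(T)$, and the second excludes $C(T)\ge B(T)$. If $\mu$ does not, the projection of every basket commutes with $A$ and hence with $B$. Then $BK(B)B=\theta B$, and $C=B$ by uniqueness.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmAvg}}

Part (ii) requires a second matrix inequality.

\begin{lem}\label{LemTrace}
For all $Y,R>0$,
\[
2\tr Y+n\theta\le\tr R+\tr\big(R^{-1}(Y^2+YK(Y)Y)\big)+\frac\theta4\tr K(R).
\]
Moreover, $\tr K(R)\le\theta\tr R^{-1}$, with equality if and only if $R$ commutes with $P_S$ for every basket $S$.
\end{lem}

\begin{proof}
Put $J:=K(R)$. The nonnegative definite matrix $YY_S^{-1}Y$ has the same $S\times S$ block as $Y$. By~\eqref{Proj},
\[
\tr\big(R^{-1}YK(Y)Y\big)\ge\sum_S\mu_S\tr\big(R_S^{-1}YY_S^{-1}Y\big)=\tr(JY).
\]
Expanding the squared Frobenius norm of $YR^{-1/2}-(I-J/2)R^{1/2}$ and using $\tr(JR)=n\theta$, we get
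\[
0\le\tr(R^{-1}Y^2)-2\tr Y+\tr(JY)+\tr R-n\theta+\tfrac14\tr(JRJ).
\]
By the Cauchy--Schwarz inequality,
\[
\tr(JRJ)=\sum_i\Big|\sum_{S\ni i}\mu_SR^{1/2}R_S^{-1}e_i\Big|^2\le\theta\sum_i\sum_{S\ni i}\mu_S\,e_i^\top R_S^{-1}e_i=\theta\tr J .
\]
The three displays prove the first claim. The $S\times S$ block of $R^{-1}$ is the inverse of a Schur complement. Hence $\tr R_S^{-1}\le\tr(P_SR^{-1})$, with equality if and only if $P_SR(I-P_S)=0$. Summation proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmAvg}]
(i) Ky Fan's principle for $C$ in an eigenbasis of $A$, followed by summation by parts, gives $\tr(A^{-1}C)\ge\sum_jc_j/a_j$. Since $c_j=b_je^{\delta_j}\ge b_j(1+\delta_j)$, we have at time $T$
\[
\tr(A^{-1}C)-\tr(A^{-1}B)\ge\sum_j\frac{b_j}{a_j}\,\delta_j\ge\frac{b_1}{a_1}\sum_j\delta_j>0 .
\]
The second step uses that $b_j/a_j$ is nondecreasing and that all tail sums of $(\delta_j)$ are nonnegative. The last step is the strict case of~\eqref{Prod}.

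(ii) A projection commutes with $\Omega$ if and only if it commutes with $A$. So $\gamma>0$ by Lemma~\ref{LemTrace}, and $\gamma\le\theta/4$ because $\Omega\ge\frac\theta2I$. Let
\[
z:=\frac1n\tr\big(C-B(\infty)\big)=\frac1n\tr(C-\Omega)+\frac\theta2 .
\]
We apply Lemma~\ref{LemTrace} with $Y=C$ and $R=\Omega+sI$, where $s\ge0$. We have $C^2+CK(C)C=\Omega^2-\frac{\theta^2}{4}I-C'$ and $R+R^{-1}\Omega^2=2\Omega+s^2R^{-1}$. Since $C'\le0$ and $R\ge(s+\theta/2)I$, it follows that
\[
2z\le\frac{s^2-z'}{s+\theta/2}-\frac{\theta}{4n}\tr\big(\theta R^{-1}-K(R)\big).
\]
The choices $s=z$ and $s=0$ give
\[
z'\le-z^2-\theta z\quad\text{where }z>0,\qquad\qquad z'\le-\theta(z+\gamma)\quad\text{everywhere}.
\]
The function $z$ is nonincreasing and $z(0+)=\infty$. While it is positive, the first inequality reads $(1/z)'\ge1+\theta/z$. Hence $z\le\psi$. In particular $z\le\theta$ at time $\theta^{-1}\log2$. For later times $T$, the second inequality yields
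\[
z(T)+\gamma\le2(\theta+\gamma)e^{-\theta T}\le3\theta e^{-\theta T}.
\]
The remaining claims follow from $B(T)\ge B(\infty)$ and $B(T)\ge\psi(T)I$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmRatio}}

\emph{Lower bound.} Put $\hat C:=C-\psi I$ and $\hat B:=B-\psi I$. Both are nonnegative definite by~\eqref{Extreme} and~\eqref{Phi}. By~\eqref{Square},
\[
x^\top(C-CC_S^{-1}C)x=\min_{\eta\in\R^S}(x-\eta)^\top C(x-\eta)\ge\psi\,x^\top(I-P_S)x .
\]
Thus $CC_S^{-1}C\le\hat C+\psi P_S$, and so $CK(C)C\le m\theta\hat C+\theta\psi I$. As $\psi'=-\psi^2-\theta\psi$, we obtain
\[
\hat C'+\hat C^2+(2\psi+m\theta)\hat C\ge A=\hat B'+\hat B^2+(2\psi+\theta)\hat B .
\]
We have $\hat B'\ge0$, because $\partial_\tau\phi_\tau(a)$ increases in $a$. For $Y:=\hat B/m$, the right-hand side is therefore at least $Y'+Y^2+(2\psi+m\theta)Y$. Since $Y(0+)=0$, Lemma~\ref{LemComp} gives $\hat C\ge\hat B/m$. Hence $C\ge B/m$.

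\medskip
\emph{Upper bound.} Put
\[
\bar b:=\phi_\infty(a_1),\qquad \ell:=1+\frac{\theta}{b_1},\qquad p(\tau):=\Big(\int_0^\tau\ell\,ds\Big)^{-1}.
\]
From $C\le b_1I$ we get $C_S^{-1}\ge P_S/b_1$, and hence $C'+\ell C^2\le A$. By~\eqref{Phi}, $\psi\le b_1\le\bar b+\psi$, so
\[
\frac1{\bar b}\Big(\log\Big(1+\frac{\bar b}{\psi}\Big)\Big)'=\frac{\psi+\theta}{\psi+\bar b}\le\ell\le1+\frac\theta\psi=\Big(\frac1\psi\Big)' .
\]
Integration gives
\begin{equation}\label{pBounds}
\psi\le p\le\frac{\bar b}{\log(1+\bar b/\psi)} .
\end{equation}
In particular, $-b_1'=(b_1-\bar b)(b_1+\bar b+\theta)\le2p(b_1+\theta)$. Now let $\varepsilon\in[0,1]$ and $y:=p+\varepsilon b_1$. From $p'=-\ell p^2$ and $b_1'=a_1-\ell b_1^2$ we find
\[
y'+\ell y^2-\varepsilon^2a_1=\varepsilon\big((1-\varepsilon)b_1'+2p(b_1+\theta)\big)\ge0 .
\]
So $Z:=pI+b_1(A/a_1)^{1/2}$ satisfies $Z'+\ell Z^2\ge A$. Also $C-Z\le(b_1-\psi)I$, which tends to $0$ as $\tau\to0$. Lemma~\ref{LemComp} yields $C\le Z$.

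The matrices $Z$ and $B$ are functions of $A$, and the ratios of their eigenvalues are
\[
\frac{p}{b_j}+\frac{b_1}{b_j}\sqrt{\frac{a_j}{a_1}} .
\]
Since $b_1/b_j\le a_1/a_j$, the second term is at most $\sqrt\kappa$. By~\eqref{pBounds} and $\psi\le b_j$, the first is at most $\zeta/\log(1+\zeta)$ with $\zeta=\bar b/b_j\le\kappa$. This expression increases in $\zeta$, which proves the bound for finite $T$. The bound for $T=\infty$ follows from $p(\tau)\le1/\tau$.

\medskip
\emph{Proof of (i).} Let $x=\one:=(1,\dots,1)^\top$, and for the moment take the singular matrix $A=\varepsilon\one\one^\top/n$. Consider the following strategy. Until $T/2$ the investor does not use the exchange. If a crossing occurs before $T/2$, she uses the first one to sell $n$ shares of one asset in its basket, which makes $\one^\top X=0$. During $[T/2,T]$ she liquidates at a constant rate at the exchange. The first crossing has intensity $m\theta$, so her expected cost is at most
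\[
\frac{n\varepsilon}{m\theta}+n\varepsilon Te^{-m\theta T/2}+O(1/T).
\]
On the other hand, $x^\top B(T)x\ge n\phi_\infty(\varepsilon)$, and $\phi_\infty(\varepsilon)/\varepsilon\to1/\theta$ as $\varepsilon\to0$. The ratio of these two bounds tends to $1/m$ if we let first $T\to\infty$ and then $\varepsilon\to0$. For fixed $T$, the cost of this strategy and $B(T)$ are continuous in $A$, so we may perturb $A$ to a positive definite matrix.

\medskip
\emph{Proof of (ii).} Take the independent scheme with $\theta=1$, and let $A=a_1\big(I-(1-\kappa^{-1})\one\one^\top/n\big)$. By uniqueness, $C$ commutes with all permutation matrices. So it has a constant diagonal $d$, and $\one$ is an eigenvector whose eigenvalue $y$ solves $y'=a_n-(1+1/d)y^2$. For $x=\one$ the cost ratio is $y/b_n$. The arithmetic-geometric mean inequality and~\eqref{Prod} give
\[
d\ge(\det C)^{1/n}\ge(b_1^{n-1}b_n)^{1/n}\ge\kappa^{-1/n}b_1 .
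\]
Hence $1+1/d\le\kappa^{1/n}\ell$, and so $(1/y)'\le\kappa^{1/n}\ell$. Using also $a_1=\ell(\infty)\bar b^2$, we obtain
\[
y\ge\kappa^{-1/n}p,\qquad y(\infty)^2\ge\kappa^{-1-1/n}\,\bar b^2 .
\]
The functions $p$ and $b_n=\phi_\tau(a_1/\kappa)$ do not depend on $n$, and we let $n\to\infty$. Since $\phi_\infty(a)\le a$ and $a_1=\bar b(1+\bar b)$, \eqref{Phi} gives
\[
b_n\le\frac{\bar b(1+\bar b)}{\kappa}+\psi .
\]
For $T=\infty$ the supremum is thus at least $\sqrt\kappa/(1+\bar b)$, and we let $\bar b\to0$.

For finite horizons, let $\kappa\ge e$ and $\bar b<1$, and choose $T$ with $\bar be^T=\kappa\log\kappa$. As $1/b_1(\tau)\le\min\{e^\tau,1/\bar b\}$, we have
\[
\frac{\bar b}{p(T)}\le\bar bT+1+\log(\kappa\log\kappa).
\]
If $\bar b\to0$, then $\bar bT\to0$ and $\psi(T)/\bar b\to1/(\kappa\log\kappa)$. The supremum is therefore at least
\[
\liminf_{\bar b\to0}\frac{p(T)}{b_n(T)}\ge\frac{\kappa}{(1+1/\log\kappa)\,\big(1+\log(\kappa\log\kappa)\big)}=(1+o(1))\frac{\kappa}{\log\kappa} .
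\]
This matches the upper bound.\qed

\section{Proofs of the results of Section~\ref{SecProp}}\label{SecProofs2}

\begin{proof}[Proof of Proposition~\ref{PropWorst}]
(i) The maximum under the size limit is $c_1\le b_1$. For the risk limit, let $x$ be an eigenvector of $A$ for $a_n$. Then $x^\top Cx/x^\top Ax\ge c_n/a_n\ge b_n/a_n$, and $b_n/a_n$ is the largest eigenvalue of $A^{-1}B$.

(ii) From $c_1\le b_1$ and $c_1c_2>b_1b_2$ we get $c_2>b_2$. The strict case of~\eqref{Sum} then gives $c_1<b_1$. So $b_2I<C<b_1I$, and we evaluate this at the two eigenvectors of $A$. Since $A_{12}\neq0$, the eigenvectors for $a_1$ satisfy $A_{12}x_1x_2>0$, and those for $a_2$ satisfy $A_{12}x_1x_2<0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropShare}]
The change of units does not affect $q(T)$. By~\eqref{Feedback}, the mean position $\bar X(t):=\E X(t)$ solves $\bar X'=-(I+K(C))C\bar X$, with $C$ evaluated at $T-t$. The expected net sales in the pool are $\int_0^TK(C)C\bar X\,dt$. By~\eqref{Extreme}, $\|K(C)C\|\le\theta c_1/c_n\le\theta\kappa$. By~\eqref{Ito}, the function $V(t):=\E[X(t)^\top C(T-t)X(t)]$ satisfies
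\[
V'=-\E\big[X^\top(C^2+A)X\big]\le-2\sqrt{a_n}\,V .
\]
Since $C\ge\phi_\infty(a_n)I$, the mean $\bar X$ decays exponentially, uniformly in $T\ge1$. From now on write $C=C(\infty)$ and $K=K(C)$. By dominated convergence, the expected net sales tend to
\[
\int_0^\infty KCe^{-t(I+K)C}x\,dt=K(I+K)^{-1}x .
\]
Hence $q(T)\to\frac1n\tr(K(I+K)^{-1})$.

Put
\[
h(s):=\frac{\theta}{\theta+\phi_\infty(s^2)}=\frac{2}{1+\zeta},\qquad \zeta:=\sqrt{1+4s^2/\theta^2}.
\]
For the balanced scheme $K=\theta B(\infty)^{-1}$, so $nq_{\rm bal}=\sum_jh(\sqrt{a_j})$. For the independent scheme $K=\diag(\theta/C_{ii})$, so $nq_{\rm ind}=\sum_ih(\sigma_i)$ with $\sigma_i:=(C_{ii}^2+\theta C_{ii})^{1/2}$.

For the independent scheme, consider $M:=(I+K)^{1/2}C$. The equilibrium equation says that $M^\top M=A$, so the singular values of $M$ are the $\sqrt{a_j}$. Moreover, $M$ is similar to the positive definite matrix $\tilde M:=(I+K)^{1/4}C(I+K)^{1/4}$, whose diagonal entries are the $\sigma_i$. This matrix is not diagonal, because $A$ is not. Its eigenvalues $\nu_j$ lie in $[\sqrt{a_n},\sqrt{a_1}]$.

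Suppose that, on this interval, $h$ is strictly convex and is also a convex function of $\log s$. Then
\begin{equation}\label{Chain}
\sum_ih(\sigma_i)<\sum_jh(\nu_j)\le\sum_jh(\sqrt{a_j}).
\end{equation}
The first step is Jensen's inequality for each diagonal entry of $\tilde M$. It is strict because some $e_i$ is not an eigenvector. The second step follows from Weyl's majorant theorem~\cite[Section II.3]{Bhatia}: for an invertible matrix, the logarithms of the singular values majorize the logarithms of the moduli of the eigenvalues. With concavity in place of convexity, \eqref{Chain} is reversed.

Finally,
\[
-h'(s)=\frac4\theta\,\frac{\sqrt{\zeta^2-1}}{\zeta(1+\zeta)^2},\qquad -sh'(s)=\frac{2(\zeta-1)}{\zeta(1+\zeta)} .
\]
The first expression increases strictly up to $\zeta=(1+\sqrt3)/2$, that is, up to $s^2=\sqrt3\,\theta^2/8$, and decreases strictly afterwards. The second increases up to $\zeta=1+\sqrt2$, that is, up to $s^2=(1+\sqrt2)\theta^2/2$, and decreases afterwards. So both convexity conditions hold if $a_n\ge(1+\sqrt2)\theta^2/2$, and both concavity conditions hold if $a_1\le\sqrt3\,\theta^2/8$.
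\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropCross}]
Fix $a_+>a_->0$. Let $\Lambda$ and $\alpha\Sigma$ have the eigenvectors $(1,\pm1)^\top$, with eigenvalues $\lambda_\pm>0$ and $\lambda_\pm a_\pm$, respectively. By symmetry and uniqueness, $C$ has the same eigenvectors. Write its eigenvalues as $\lambda_\pm y_\pm$ and those of $B$ as $\lambda_\pm b_\pm$. Then
\[
y_\pm'=a_\pm-y_\pm^2-\theta(1\pm\varrho)y_\pm,\qquad \varrho:=\frac{\lambda_+y_+-\lambda_-y_-}{\lambda_+y_++\lambda_-y_-}\in(-1,1),
\]
and $b_\pm$ solves the same equation with $\varrho=0$. Scalar comparison for the reciprocals shows that $y_\pm$ and $b_\pm$ lie between the functions $\phi_\tau(a_\pm)$ formed with the intensities $2\theta$ and $0$. As $\theta\to0$, their differences from $\beta_\pm(\tau):=\sqrt{a_\pm}\coth(\sqrt{a_\pm}\,\tau)$ therefore tend to zero uniformly on $(0,T]$.

The difference $y_\pm-b_\pm$ is bounded near $0$, so variation of constants gives
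\[
y_\pm(T)-b_\pm(T)=\mp\theta\int_0^T\varrho\,y_\pm\exp\Big(-\int_\tau^T(y_\pm+b_\pm+\theta)\,ds\Big)d\tau .
\]
Let $W_\pm(\tau):=\exp(-2\int_\tau^T\beta_\pm\,ds)$, and define $\varrho_0$ like $\varrho$ with $\beta_\pm$ in place of $y_\pm$. By dominated convergence,
\[
\lim_{\theta\to0}\frac{y_\pm(T)-b_\pm(T)}{\theta}=\mp\frac12I_\pm,\qquad I_\pm:=\int_0^T\varrho_0\,dW_\pm .
\]
Both functions $W_\pm$ increase from $0$ to $1$, and $W_+<W_-$ on $(0,T)$. From $\beta_\pm'/\beta_\pm=-2\sqrt{a_\pm}/\sinh(2\sqrt{a_\pm}\,\tau)$ we see that $\beta_+/\beta_-$, and with it $\varrho_0$, is strictly increasing. Integration by parts gives
\[
I_+-I_-=\int_0^T(W_--W_+)\,d\varrho_0>0 .
\]
As $\lambda_+/\lambda_-$ runs from $0$ to $\infty$, the sum $I_++I_-$ moves continuously from $-2$ to $2$. Choose the ratio for which it vanishes. Then $I_+>0>I_-$, so $y_\pm(T)<b_\pm(T)$ for small $\theta>0$. By Theorem~\ref{ThmMaj}, $\Lambda$ cannot be diagonal.
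\end{proof}

\appendix
\section{A comparison result for Riccati inequalities}

We use the following form of the standard comparison principle, which allows singular behavior at $\tau=0$.

\begin{lem}\label{LemComp}
Let $Y$ and $Z$ be continuously differentiable functions on $(0,\infty)$ with nonnegative definite values, and let $\ell$ and $f$ be nonnegative scalar functions. Suppose that
\[
Y'+\ell Y^2+fY\le Z'+\ell Z^2+fZ
\]
and that the positive part of $Y-Z$ tends to zero as $\tau\to0$. Then $Y\le Z$.
\end{lem}

\begin{proof}
Let $D:=Y-Z$, with positive part $D_+$. We have $Y^2-Z^2=\frac12((Y+Z)D+D(Y+Z))$ and $DD_+=D_+D=D_+^2$. The function $\tr D_+^2$ is continuously differentiable, and
\[
(\tr D_+^2)'=2\tr(D_+D')\le-2\ell\tr\big((Y+Z)D_+^2\big)-2f\tr D_+^2\le0 .
\]
It tends to zero as $\tau\to0$, so it vanishes identically.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC01} R.~Almgren and N.~Chriss. Optimal execution of portfolio transactions. \emph{Journal of Risk}, 3(2):5--39, 2001.
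\bibitem{ACR21} R.~Arya, C.-Y.~Chiu and G.~Ranade. Stabilizability of vector systems with uniform actuation unpredictability. arXiv:2105.04652, 2021.
\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BCKLM23} E.~Budish, P.~Cramton, A.~S.~Kyle, J.~Lee and D.~Malec. Flow trading. NBER Working Paper 31098, 2023.
\bibitem{FRSX26} G.~Fu, J.~Ruf, X.~Shi and Z.~Q.~Xu. Multi-asset liquidation in dark pools with adverse selection. arXiv:2607.27019, 2026.
\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Second edition, Springer, 1976.
\bibitem{K94} N.~Komaroff. Diverse bounds for the eigenvalues of the continuous algebraic Riccati equation. \emph{IEEE Transactions on Automatic Control}, 39:532--534, 1994.
\bibitem{KS14} P.~Kratz and T.~Sch\"oneborn. Optimal liquidation in dark pools. \emph{Quantitative Finance}, 14:1519--1539, 2014.
\bibitem{KS15} P.~Kratz and T.~Sch\"oneborn. Portfolio liquidation in dark pools in continuous time. \emph{Mathematical Finance}, 25:496--544, 2015. arXiv:1201.6130.
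\bibitem{MO67} A.~W.~Marshall and I.~Olkin. A multivariate exponential distribution. \emph{Journal of the American Statistical Association}, 62:30--44, 1967.
\bibitem{RY21} M.~Rostek and J.~H.~Yoon. Exchange design and efficiency. \emph{Econometrica}, 89:2887--2928, 2021.
\bibitem{W21} M.~Wittwer. Connecting disconnected financial markets? \emph{American Economic Journal: Microeconomics}, 13(1):252--282, 2021.
\end{thebibliography}

\end{document}
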